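# Speed and fleet size in the asymmetric delivery man problem with time windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the delivery man problem with time windows for $n$ customers, with integral data, horizon $T$, and asymmetric travel times that satisfy the triangle inequality. We derive valid inequalities in the departure times and a polynomial-time cutting plane procedure. On a feasible instance, the procedure computes a lower bound on the total waiting time for one delivery man. It also finds routes for $k$ men of speed $O(n^{1/k}\varepsilon^{-2}\log^2(T/\varepsilon))$ that respect every window and attain this bound within a factor $1+\varepsilon$. For every fixed $k$ the exponent $1/k$ is optimal unless P = NP, even if $T\le n$ and waiting times are ignored. If only the windows of a feasible instance have to be met, speed $O(q^{1/k})$ suffices, where $q$ is the largest number of disjoint windows inside one window. In particular, one man of constant speed suffices for windows of equal width.

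## 1 Introduction

This paper is concerned with the strength of efficiently computable bounds for the delivery man problem with time windows (DMPTW). A delivery man leaves a depot and must serve each customer within a given interval, so as to minimize the total waiting time. Travel times may be asymmetric. The problem therefore includes single-machine scheduling with release dates, deadlines and sequence-dependent processing times.

Van Eijl [10] gave a mixed integer formulation and strengthened it by inequalities modeled on those of Queyranne [20]. Considerable gaps remained in her experiments, and she left open how strong bounds can be obtained. Since feasibility is NP-hard, one cannot expect to round a tractable relaxation to a tour. Following the resource augmentation approach to scheduling [19], we ask instead how many delivery men are needed to attain the bound, and how fast they must be.

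Under the triangle inequality, we answer this up to a factor $n^{o(1)}$ in speed, for every fixed number $k$ of men and a polynomially bounded horizon. A cutting plane bound is attained within any fixed factor $1+\varepsilon$ at speed $n^{1/k+o(1)}$. Unless P = NP, no polynomial algorithm with a smaller exponent can even meet the windows. For the task of meeting the windows, we also show that speed beyond a constant is needed only when a window contains many disjoint windows. This does not happen for windows of equal width, such as those tested in [10].

Frederickson and Wittman [13] obtain constant speed for *symmetric* travel times and windows of comparable widths. Bansal et al. [5] approximate weighted flow time within a constant factor at constant speed when processing times are sequence-independent. For asymmetric travel times, the largest number of customers that can be served in their windows has a polylogarithmic approximation [8, 18]. Repeating it serves a feasible instance with polylogarithmically many men of unit speed, but gives no guarantee for a fixed fleet or for waiting times. Without windows, constant-factor approximations were found by Friggstad and Swamy [15] in quasi-polynomial time and by Blauth and Mousavi [6] in polynomial time. We know of no earlier speed guarantee for serving all customers of an asymmetric instance with a fixed fleet.

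Section 2 contains the definitions and the theorems. The inequalities are derived in Section 3 and used in a cutting plane procedure in Section 4. Section 5 treats windows with little nesting, and Section 6 proves the lower bound on the speed.

## 2 Problem formulation

Let $V=\{1,\dots,n\}$ be the set of customers and let node $0$ be the depot. Throughout, the travel times $p_{ij}$ are nonnegative integers with $p_{ii}=0$ and $p_{ij}\le p_{ih}+p_{hj}$. Customer $i$ has a nonnegative integral weight $c_i$ and a window $[e_i,l_i]\subseteq[0,T]$ with integral endpoints, where $T\ge2$.

A *route of speed* $s\ge1$ is a sequence of distinct nodes, starting at $0$, with departure times $t_0=0$ and $t_i\in[e_i,l_i]$. We require $t_j\ge t_i+p_{ij}/s$ whenever $j$ immediately follows $i$. As in [10], visiting times are included in travel times, and the return to the depot is not timed.

A *tour* is a route of speed $1$ that contains all customers. We take its departure times to be integral, which loses nothing because every node may be left as early as possible. By the triangle inequality,

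$$t_j-t_i\ge p_{ij}\quad\text{whenever $i$ precedes $j$ in a tour.}\tag{1}$$

The waiting time of $i$ is $w_i=t_i-e_i$. Let OPT be the minimum of $\sum_i c_iw_i$ over all tours, or $\infty$ if there is no tour. Let $q$ be the largest number of pairwise disjoint windows contained in one window, so that $1\le q\le n$.

**Theorem 1** *There is a polynomial algorithm that, given $k\ge1$ and $0<\varepsilon\le1$, either proves that no tour exists or returns a number $z\le\mathrm{OPT}$ and $k$ routes that partition $V$. The routes have speed $O(n^{1/k}\varepsilon^{-2}\log^2(T/\varepsilon))$ and satisfy $\sum_i c_iw_i\le(1+\varepsilon)z$.*

**Theorem 2** *There is a polynomial algorithm that, given $k\ge1$ and an instance that has a tour, returns $k$ routes of speed $O(q^{1/k})$ that partition $V$.*

The constants hidden in these two statements are absolute.

**Theorem 3** *Fix $k\ge1$ and $0<\varepsilon<1/k$. It is NP-hard to distinguish instances that have a tour from instances in which no $k$ routes of speed $n^{1/k-\varepsilon}$ cover $V$. This holds even if $T\le n$.*

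The algorithms use one result on asymmetric paths. For $U\subseteq V$, add a source $\sigma$, a sink $\sigma'$, and arcs $(\sigma,\sigma')$, $(\sigma,i)$, $(i,\sigma')$ of length zero for $i\in U$. A *unit flow on $U$* is a nonnegative $\sigma$–$\sigma'$ flow of value one on these arcs and the arcs within $U$. Let $\delta^-(S)$ be the set of arcs entering $S$.

**Lemma 4** (Friggstad and Swamy [15, Theorem 1.3]) *There is a constant $\gamma\ge1$ with the following property. If some unit flow $x$ on $U$ satisfies $\sum p_{ij}x_{ij}\le Y$ and $x(\delta^-(S))\ge3/4$ for all nonempty $S\subseteq U$, then a path through all nodes of $U$ of length at most $\gamma Y$ can be found in polynomial time.*

This is the case $\rho=3/4$ of their theorem. To obtain a complete metric, give the remaining arcs at $\sigma$ and $\sigma'$ length $\max p_{ij}$.

## 3 Valid inequalities

We work in the space of the waiting times $w$. Choose positive integers $D_i$ and put $\bar d_i=\min\{l_i,e_i+D_i-1\}$. A set $B\subseteq V$ is *punctual* in a tour if $t_i\le\bar d_i$ for all $i\in B$. Define

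$$\lambda_B(w)=\sum_{i\in B}\frac{w_i}{D_i}.$$

If $B$ is not punctual, then some $i\in B$ has $w_i\ge D_i$, and so $\lambda_B(w)\ge1$. This allows consequences of punctuality to be written as linear inequalities.

### 3.1 Inequalities from earliest departure times

**Proposition 5** *Let $u\in B$, and suppose that $t_u\ge\theta$ in every tour in which $B$ is punctual. Then the following inequalities are valid for all tours:*

$$\lambda_B(w)\ge1\qquad\text{if }\theta>\bar d_u,\tag{2}$$

$$w_u\ge(\theta-e_u)(1-\lambda_B(w))\qquad\text{if }\theta\ge e_u.\tag{3}$$

**Proof.** If $B$ is not punctual, then $\lambda_B(w)\ge1$ and both inequalities hold. If $B$ is punctual, then $\theta\le t_u\le\bar d_u$. In this case (2) does not apply, and (3) follows from $\lambda_B(w)\ge0$. $\square$

Inequality (2) is an intersection cut in the sense of Balas [4].

### 3.2 Inequalities from paths

**Proposition 6** *Let $A,U\subseteq V$ and $Y\ge0$. Suppose that, for each $v\in U$, every tour in which $A\cup\{v\}$ is punctual has $t_v\in[a,a+Y]$. Then for every tour there is a unit flow $x$ on $U$ such that*

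$$\sum p_{ij}x_{ij}\le Y,\qquad x(\delta^-(S))\ge1-\lambda_{A\cup\{v\}}(w),\quad v\in S\subseteq U.\tag{4}$$

**Proof.** Let $x$ describe the path from $\sigma$ to $\sigma'$ through the nodes $v\in U$ with $t_v\in[a,a+Y]$, in the order of the tour. By (1), its length is at most $Y$. If $v$ is on this path, then the path enters $S$. Otherwise $A\cup\{v\}$ is not punctual, and the righthand side is nonpositive. $\square$

With one auxiliary flow for each $v$, system (4) can be written in polynomial size. If it has no solution $x$ for a given $\hat w$, then Farkas' lemma yields a valid inequality in $w$ that $\hat w$ violates. If we use an extreme ray of the dual cone, the encoding length of this inequality is polynomial in that of the system.

## 4 A cutting plane procedure

We describe a routine that either separates a given point $\hat w\in[0,T]^V$ or constructs a route from it. The routine splits the time axis recursively. At every split, two *anchor* nodes account for all decisions to move other nodes to the left or right. Consequently only logarithmically many nodes occur in any set $B$, and $\lambda_B(\hat w)$ stays small. Moving a node to an earlier group to avoid a long connecting arc is an idea also used in [6].

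Assume that $1/\varepsilon$ is an integer. Let $L$ be the least positive integer such that

$$(3/2)^L>T/\tau,\qquad\text{where } M=4(2L+1)/\varepsilon,\quad \tau=\varepsilon/M.$$

Then $L=O(\log(T/\varepsilon))$ and $1/\tau$ is an integer. Put $K=1+2M/\varepsilon$ and $D_i=\lfloor M\hat w_i\rfloor+1$. Since $\hat w_i/D_i<1/M$,

$$\lambda_B(\hat w)\le\varepsilon/4\quad\text{if }|B|\le2L+1.\tag{5}$$

We aim to serve $i$ by the time

$$d_i=\min\bigl\{\bar d_i,\ e_i+\tau\lceil(1+\varepsilon)\hat w_i/\tau\rceil\bigr\}.$$

If $M\hat w_i<1$, then $d_i=e_i$. Otherwise $\tau\le\varepsilon\hat w_i$. In both cases,

$$d_i\le l_i\quad\text{and}\quad d_i-e_i\le(1+2\varepsilon)\hat w_i.\tag{6}$$

**Lemma 7** *In the situation of Proposition 5, suppose that $|B|\le2L+1$ and that $\hat w$ violates neither (2) nor (3), where they apply. Then $\theta\le d_u$ and $\bar d_u-\theta\le K(d_u-\theta)$.*

**Proof.** By (5), inequality (2) cannot apply, so $\theta\le\bar d_u$. From (3) and (5) we get $\theta\le e_u+(1+\varepsilon/2)\hat w_u$, and this is trivial if $\theta<e_u$. Hence $\theta\le d_u$. If $d_u=\bar d_u$, we are done. Otherwise $d_u-\theta\ge\varepsilon\hat w_u/2$ and $\bar d_u-d_u\le M\hat w_u$, which gives the second assertion. $\square$

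**Proposition 8** *Given $\hat w$, a nonempty set $U_0\subseteq V$ and an integer $1\le Q\le n$, one can find in polynomial time either a valid inequality violated by $\hat w$, or a route on a subset of $U_0$ that omits fewer than $|U_0|/Q$ of its nodes. The route has speed $O(QL^2/\varepsilon^2)$ and serves each of its customers $i$ within $[e_i,d_i]$.*

**Proof.** Put $N=2LQ+1$ and $s=36\gamma KN$. A *subproblem* consists of an interval $[a,b]$ with endpoints in $\tau\mathbb Z$, a set $U$ of nodes to be served, and a set $A$ of anchors. We maintain two properties for every $v\in U$.

(i) $e_v\le b$ and $d_v\ge a$.

(ii) We know a node $\mu(v)\in A\cup\{v\}$ with $d_{\mu(v)}\le b$ such that $a\le t_v\le t_{\mu(v)}$ in every tour in which $A\cup\{v\}$ is punctual.

We start with $[0,T]$, $U=U_0$, $A=\emptyset$ and $\mu(v)=v$. Each split will reduce the interval to at most $2/3$ of its length and add at most two anchors. Thus there are at most $L$ successive splits, and $|A|\le2L$. A subproblem with $U\ne\emptyset$ is treated as follows. We stop as soon as a violated inequality is found.

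*Step 1: a path through $U$.* For every $v\in U$, check (2) and (3) with $B=A\cup\{v\}$, $u=\mu(v)$ and $\theta=a$. If there is no violation, then Lemma 7 gives $\bar d_{\mu(v)}\le a+K(b-a)$. By (ii), Proposition 6 applies with $Y=K(b-a)$.

If (4) is infeasible for $\hat w$, we obtain a violated inequality. Otherwise (5) and Lemma 4 give a path $P$ through $U$ of length at most

$$\Delta=\gamma K(b-a).$$

If $a=b$, then $P$ has length zero. We serve its nodes at time $a$, which (i) permits, and the subproblem is solved. From now on let $a<b$.

*Step 2: the splitting interval.* Let $X=(b-a)/\tau$. If $X<3N$, put $m=a+\tau\lfloor X/2\rfloor$ and $m'=m+\tau$. Otherwise consider $N$ consecutive intervals of length $\tau\lfloor X/(3N)\rfloor$, starting at $a+\tau\lceil X/3\rceil$. Let $[m,m']$ be one whose interior contains the fewest of the points $e_v,d_v$ with $v\in U$, counted with multiplicity. In both cases

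$$m'-m\ge\frac{b-a}{6N},\qquad m-a\le\tfrac23(b-a),\qquad b-m'\le\tfrac23(b-a).$$

Omit every node $v$ with $e_v$ or $d_v$ in the open interval $(m,m')$. There are no such nodes in the first case and at most $2|U|/N$ in the second. Let $U'$ be the set of remaining nodes.

*Step 3: the partition.* Put

$$O^-=\{v\in U':d_v\le m\},\qquad O^+=\{v\in U':e_v\ge m'\}.$$

Let $v^-$ be the last node of $O^-$ on $P$, and let $v^+$ be the first node of $O^+$ on $P$. Define $A'=A\cup\{v^-,v^+\}$ and

$$U^-=O^-\cup\{v\in U':p_{v^-v}>\Delta\},\qquad U^+=O^+\cup\{v\in U':p_{vv^+}>\Delta\}.$$

If $O^-$ or $O^+$ is empty, then the corresponding anchor is absent and the corresponding set is empty.

Consider $v\in U'$ and a tour in which $A'\cup\{v\}$ is punctual. By Step 1, the departure times of $v$, $v^-$ and $v^+$ differ by at most $Y\le\Delta$. Using (1), we conclude the following.

- If $v\in U^-\setminus O^-$, then $v$ precedes $v^-$. Put $\mu'(v)=v^-$ for these nodes, and $\mu'(v)=v$ for $v\in O^-$. Every $v\in U^-$ then has $t_v\le t_{\mu'(v)}$ and $d_{\mu'(v)}\le m$.
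- If $v\in U^+\setminus O^+$, then $v^+$ precedes $v$. Hence every $v\in U^+$ has $t_v\ge m'$.

If some $v$ belongs to both sets, then punctuality of $A'\cup\{v\}$ implies $t_{\mu'(v)}\ge m'>d_{\mu'(v)}$. Lemma 7, with $\theta=m'$, then gives a violated inequality. So assume that the sets are disjoint.

Now $e_v\le m$ on $U^-$ and $d_v\ge m'$ on $U^+$. Thus $([a,m],U^-,A')$ satisfies (i) and (ii) with $\mu'$, and $([m',b],U^+,A')$ satisfies them with $\mu$. Solve both recursively. Every node of $U^\circ=U'\setminus(U^-\cup U^+)$ has $[m,m']\subseteq[e_v,d_v]$.

*Step 4: concatenation.* Take the sequence obtained for $U^-$, then $U^\circ$ in the order of $P$, and then the sequence obtained for $U^+$. Serve $U^\circ$ during the middle third of $[m,m']$. At speed $s$, a distance $2\Delta$ can be covered in each third. It therefore suffices to show that the connecting arcs have length at most $2\Delta$.

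No node $u\in U^-$ comes after $v^-$ on $P$. For $u\in O^-$ this holds by the choice of $v^-$, and otherwise because $p_{v^-u}>\Delta$. Hence, for $v\in U'\setminus U^-$,

$$p_{uv}\le p_{uv^-}+p_{v^-v}\le2\Delta.$$

In the same way, $p_{uv}\le p_{uv^+}+p_{v^+v}\le2\Delta$ for $u\in U'\setminus U^+$ and $v\in U^+$.

It remains to connect the depot to the first customer $v$ of the final sequence. Every tour has $t_v\ge p_{0v}$, so we check (2) and (3) with $B=\{v\}$ and $\theta=p_{0v}$. More precisely, consider the subproblem $([a,b],U,A)$ in which $v$ is served. By (ii), punctuality of $A\cup\{v\}$ implies $t_{\mu(v)}\ge p_{0v}$. Hence either (2) is violated for this set, or $p_{0v}\le\bar d_{\mu(v)}\le a+\Delta$. If $a=b$, then $\Delta=0$ and $v$ is served at time $a$. Otherwise it is served no earlier than $a+(m'-m)/3$. In both cases it is reached in time.

The sets $U$ at any one depth are disjoint. Hence there are at most $n(L+1)$ nonempty subproblems, and at most $2L|U_0|/N<|U_0|/Q$ nodes are omitted. $\square$

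**Proof of Theorem 1.** Replace $\varepsilon$ by $1/\lceil2/\varepsilon\rceil$ and let $Q=\lceil n^{1/k}\rceil$. Given $\hat w$, apply Proposition 8 to $V$, then to the omitted nodes, and so on. After at most $k$ rounds no node is left, because $n/Q^k\le1$. We thus obtain either a violated valid inequality or, by (6), $k$ routes of cost at most $(1+2\varepsilon)\sum c_i\hat w_i$. The latter outcome is called a *success*.

We have $D_i\le MT+1$, and all interval endpoints lie in $\tau\mathbb Z\cap[0,T]$. Hence the inequalities have polynomial encoding length, independently of $\hat w$.

We now use rounding as a separation oracle, as in [7]. For an integer $z$, run the ellipsoid method [16] on

$$\{w\in[0,T]^V:\textstyle\sum c_iw_i\le z\}$$

with these cuts. In polynomial time, it either meets a success or proves that the cuts leave no point. In the second case $\mathrm{OPT}>z$.

If no point is left for $z=T\sum c_i$, then there is no tour. Otherwise binary search finds a $z$ with a success at $z$ and no point at $z-1$. Since the cost of a tour is integral, $z\le\mathrm{OPT}$. The routes of this success have the required cost. $\square$

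## 5 Windows with little nesting

We now prove Theorem 2, and assume that a tour exists. Precedences forced by the windows are commonly used to tighten them (see [3]). Unrestricted tightening may increase $q$, so we apply it selectively.

Each customer has a working window $W_i=[a_i,b_i]$, initially $[e_i,l_i]$. An open interval is *free* if it contains no working window. For a closed interval $W$, let $|W|$ be its length and $g(W)$ the greatest length of a free interval inside it. For a single point, put $g(W)=0$.

Suppose that

$$p_{vu}>b_u-a_v,\qquad\text{and}\qquad a_u>a_v\ \text{ or }\ b_u>b_v.\tag{7}$$

By (1), $u$ precedes $v$ in every tour. We may therefore replace $b_u$ by $\min\{b_u,b_v\}$ and $a_v$ by $\max\{a_u,a_v\}$ without losing a tour. There are two kinds of such steps.

- If only one window changes, the step is *single*. The new window contains the other one.
- If both change, the step is *double*. Here $a_v<a_u\le b_v<b_u$, and both windows become $[a_u,b_v]$.

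Single steps are always performed. A double step is performed only if

$$p_{vu}>2(q+1)\,g(W_u\cup W_v).\tag{8}$$

Endpoints move monotonically through the original endpoints. Hence the process ends after at most $2n^2$ steps.

**Lemma 9** *At the end, $|W_i|\le(q+1)\,g(W_i)$ for every $i\in V$.*

**Proof.** Assume that $|W_i|>0$, and divide $W_i$ into $q+1$ disjoint open intervals of equal length. One of them, say $F$, contains no original window. We show that $F$ is still free.

If not, consider the step in which $F$ ceased to be free. A single step cannot have this effect, so it was a double step, for a pair $u,v$. Just before it, $F$ contained $W_u\cap W_v$ but neither $W_u$ nor $W_v$. Hence $F\subseteq W_u\cup W_v$, and (8) gives

$$p_{vu}>2(q+1)|F|=2|W_i|.$$

By the triangle inequality, $p_{vi}>|W_i|$ or $p_{iu}>|W_i|$. The final windows of $u$ and $v$ lie in the interior of $W_i$. In either case, therefore, a single step can still shorten $W_i$. This is a contradiction. $\square$

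**Proposition 10** *If a tour exists, then a route of speed $48\gamma(q+1)$ through all customers can be found in polynomial time.*

**Proof.** Using the final working windows, put $\theta_1=\min_i b_i$ and, as long as possible, $\theta_{h+1}=\min\{b_i:a_i>\theta_h\}$. Every window contains one of these points, and every interval $(\theta_h,\theta_{h+1}]$ contains a window. A free interval thus contains at most one of the points.

The points divide $[-1,T+1]$ into gaps. Divide a gap $[\theta,\theta']$ of length $G$ into the *cells*

$$[\theta+2^{-j-1}G,\ \theta+2^{-j}G],\qquad[\theta'-2^{-j}G,\ \theta'-2^{-j-1}G],\qquad j\ge1.$$

Each point $\theta_h$ is also a cell, of length zero. Assign $i$ to the earliest of the longest cells contained in $W_i$, and call this cell $J_i$.

The window $W_i$ meets some gap in an interval of length $y\ge g(W_i)/2$ that contains an end of the gap. Such an interval contains a cell of length at least $y/4$. With Lemma 9, we obtain

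$$g(W_i)\le8|J_i|,\qquad|W_i|\le8(q+1)|J_i|.\tag{9}$$

A tour visits all nodes assigned to a cell $J$ within a period of length $16(q+1)|J|$. By Lemma 4, we find a path through them of length at most $16\gamma(q+1)|J|$. We traverse it during the middle third of $J$.

Now suppose that $J_v$ comes strictly before $J_u$. Then $a_u>a_v$ or $b_u>b_v$. Indeed, otherwise both cells would lie in both windows, so that $|J_v|\ge|J_u|$, contrary to the choice of $J_u$. Since no further step is performed, (7) and (8) give

$$p_{vu}\le\max\bigl\{b_u-a_v,\ 2(q+1)(g(W_u)+g(W_v))\bigr\}.$$

By (9), it follows that

$$p_{vu}\le(\min J_u-\max J_v)+16(q+1)(|J_u|+|J_v|).$$

So consecutive paths can be joined in the time between the middle thirds of their cells. Finally, the first customer $v$ is reached in time, because $p_{0v}\le b_v\le\min J_v+8(q+1)|J_v|$. $\square$

**Proof of Theorem 2.** Construct the points $\theta_h$ for the original windows. Each window contains between $1$ and $q+1$ of them. Let $Q=\lceil(q+2)^{1/k}\rceil$. Give man $j$ the customers whose windows contain at least $Q^{j-1}$ and fewer than $Q^j$ points.

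By the triangle inequality, each of these $k$ subinstances has a tour. In each of them, a window contains at most $Q-1$ disjoint windows. Proposition 10 gives speed $48\gamma Q=O(q^{1/k})$. $\square$

For windows of equal width we have $q=1$. Binary search on the width gives the following consequence for instances without deadlines. One can find in polynomial time a route of constant speed through all customers whose maximum waiting time is no greater than that of any tour.

## 6 Complexity results

We prove Theorem 3 in two stages. First we build an acyclic network in which choosing paths amounts to assigning values to variables. Then we nest copies of the network in time, so that each level occupies one more man.

The first stage is related to Friggstad's hardness result for asymmetric paths with prescribed pairs of ends [14]. Large girth was used to exclude unintended paths in [1], and nesting in time was used for scheduling lower bounds in [9].

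### 6.1 A constraint system without short cycles

A *system* consists of variables with finite domains and of clauses. A clause is a sequence of literals of the form $x=a$. The system is *$k$-satisfiable* if at most $k$ values can be listed for each variable so that every clause has a listed literal. Its *incidence graph* joins each clause to its variables.

**Lemma 11** *For every $k$ there is a constant $h$ such that it is NP-hard to distinguish 1-satisfiable systems from systems that are not $k$-satisfiable, under the following restrictions.*

*(a) Each clause has a given rank in $\{1,\dots,h\}$, and clauses that share a variable have different ranks.*

*(b) Every cycle of the incidence graph contains more than $h$ clauses.*

**Proof.** We start from label cover, whose constraints have the form $\pi(x)=y$ for maps $\pi$ between domains. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\delta$ of the constraints can be satisfied. This holds with domain sizes and degrees bounded in terms of $\delta$ [2, 21, 12]. Take $\delta<1/(2k)^2$.

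In the manner of [17], form a clause for every constraint $\pi(x)=y$ and every subset $S$ of the domain of $y$. Its literals are $x=a$ for $\pi(a)\in S$ and $y=b$ for $b\notin S$. A satisfying assignment satisfies all these clauses.

Conversely, suppose that the system is $2k$-satisfiable. Taking $S$ to be the list of $y$ shows that every constraint is satisfied by a pair of listed values. A random choice from the lists then satisfies an expected fraction of at least $1/(2k)^2$. So it is NP-hard to distinguish 1-satisfiable systems from those that are not $2k$-satisfiable.

Repeat literals so that all clauses have the same constant length $r$. Color the clauses with a constant number $\chi$ of colors so that clauses sharing a variable have different colors.

Put $\beta=32r^24^r$ and $h=\chi\beta$. We claim that there are a finite set $Z$ and families $H_1,\dots,H_h$ of ordered $r$-tuples from $Z$, with $\beta$ families of each color, that have the following properties.

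- No element occurs twice in one family.
- The incidence graph of elements and tuples has no cycle with at most $h$ tuples.
- For each color and all $Z_1,\dots,Z_r\subseteq Z$ of size at least $|Z|/2$, some tuple of that color lies in $Z_1\times\dots\times Z_r$.

The claim follows by the deletion method of Erdős and Hajnal [11]. Let $|Z|=\nu$ be a large multiple of $4r$. Independently for each family, draw $\nu/(4r)$ tuples, entry by entry and without replacement.

Given the earlier draws, a tuple lies in a fixed product with probability at least $4^{-r}$. The number of such tuples of one color therefore dominates a binomial variable of mean $8r\nu$. By Chernoff's bound, it is less than $4r\nu$ with probability at most $e^{-r\nu}$. There are at most $\chi2^{r\nu}$ choices of color and product.

The expected number of cycles with $j\le h$ tuples is at most $(h\nu r^2)^j(4/(3\nu))^j$, which does not depend on $\nu$. For large $\nu$, some outcome thus has at least $4r\nu$ tuples of each color in each product, and fewer than $\nu$ short cycles. Deleting one tuple from each short cycle proves the claim. This structure depends only on $k$.

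Now introduce a variable $(x,\zeta)$ for every old variable $x$ and every $\zeta\in Z$. Take a clause $(x_1=a_1,\dots,x_r=a_r)$ and a tuple $(\zeta_1,\dots,\zeta_r)$ in a family $H_j$ of the same color. For each such pair, create the clause

$$\bigl((x_1,\zeta_1)=a_1,\dots,(x_r,\zeta_r)=a_r\bigr)$$

with rank $j$.

A new variable and a rank determine both the old clause and the tuple, so (a) holds. The projection of the new incidence graph onto that of the elements and tuples is injective on every neighborhood. A short cycle would thus project to a short closed walk without backtracking, which contains a short cycle. This proves (b).

A satisfying assignment of the old system can be copied to the new one. Conversely, suppose that the new system is $k$-satisfiable. List $a$ for $x$ if it is listed for more than half of the variables $(x,\zeta)$. Fewer than $2k$ values are listed for each $x$.

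If an old clause had no listed literal, then each set $Z_i=\{\zeta: a_i\text{ is not listed for }(x_i,\zeta)\}$ would have size at least $|Z|/2$. A tuple in their product would give a new clause without a listed literal. Hence the old system is $2k$-satisfiable. $\square$

### 6.2 The routing instance

Take a system from Lemma 11 with variables $x_1,\dots,x_N$ and with $N'$ clauses. Draw an arc from one clause to another if they share a literal and the second has higher rank. We call this the *clause network*.

**Lemma 12** *If the first and last clauses of a path in the clause network contain the variable $x$, then all clauses of the path contain one common literal $x=a$.*

**Proof.** The path has at most $h$ clauses. Together with $x$, it gives a closed walk in the incidence graph that visits each of these clauses once. By (b), the walk lies in a forest. It must therefore leave each clause by the edge through which it entered. Hence every arc of the path arises from a literal on $x$. By construction, a clause has at most one literal on $x$. $\square$

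For a positive integer $s$, put

$$G=2s(N+1)^{k-1},\qquad R=(N+1)G,\qquad T=R^k.$$

We define a directed graph. Its *backbone* is the path $0,1,\dots,T$ with arcs of length one, and node $j\ge1$ has window $[j,j]$.

For $0\le\ell\le k$, divide $\{1,\dots,T\}$ into *blocks of level $\ell$*, each consisting of $R^\ell$ consecutive nodes. A block $B$ of level $\ell\ge1$ has $R$ subblocks of level $\ell-1$. We group them into $N+1$ consecutive *segments* of $G$ subblocks each. Let $j_i$ be the last backbone node of segment $i$.

Add to $B$ its own copy of the clause network, with arcs of length zero and with window $[j_1,j_N]$ at every node. For each $i\le N$ and each clause $C$ containing $x_i$, add the arc $(j_i,C)$ of length zero and the arc $(C,j_i+1)$ of length one.

From now on, a block includes its clause nodes and all nodes of its subblocks. Let $p_{uv}$ be the minimum of $sT+1$ and the distance from $u$ to $v$ in this graph. These travel times satisfy the triangle inequality.

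If the system is 1-satisfiable, then there is a tour. Follow the backbone. At each node $j_i$ of each block, visit in order of rank the unserved clause nodes of that block that contain the true literal on $x_i$. This takes no additional time.

**Lemma 13** *If the system is not $k$-satisfiable, then no $k$ routes of speed $s$ cover all customers.*

**Proof.** Suppose that such routes exist. None uses an arc of length $sT+1$, so each expands into a walk in the graph.

Every arc into a block ends at its first backbone node, and every arc out of it starts at its last backbone node. A walk *crosses* a block if it enters and then leaves it. Crossing a block of level $\ell$ costs at least $G^\ell$, counting the entering arc but not the leaving arc. For $\ell=0$ this is clear. For $\ell\ge1$ it follows by induction, since the walk must cross the $G$ subblocks of the first segment.

Let $B$ be a block of level $\ell\ge1$. We claim that some man who serves a node of $B$ serves no node in one of its subblocks.

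Assume otherwise. For any man who serves a node of $B$, choose one of his visits in each subblock. The windows force these visits to occur in order. Let $\omega_m$ be his walk from the visit in subblock $m$ to the visit in subblock $m+1$. Its length is less than

$$2sR^{\ell-1}\le G^\ell,$$

so it crosses fewer than $G$ subblocks of $B$. There are two cases.

*Case 1: subblocks $m$ and $m+1$ lie in the same segment.* To leave this segment, $\omega_m$ would have to cross all its subblocks after $m$. On returning, it would have to cross all its subblocks up to $m$. These are $G$ crossings in total. Hence $\omega_m$ stays in the segment and avoids the clause network of $B$.

*Case 2: $m=iG$ for some $i$.* The walk leaves segment $i$ at $j_i$, possibly follows a path in the clause network of $B$, and enters a segment. It cannot leave that segment again, so it must have entered segment $i+1$, at node $j_i+1$. By Lemma 12, the clause nodes of $B$ on $\omega_m$ share a literal on $x_i$.

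The window $[j_1,j_N]$ lies strictly between the first and last chosen visits. Hence every clause node of $B$ that this man serves lies on one of the walks $\omega_m$. Each man thus accounts for at most one value of each variable. Since all clause nodes are served, the system is $k$-satisfiable. This contradiction proves the claim.

Consequently, every block of positive level has a subblock served by fewer men. Starting with the block of level $k$, we arrive at a backbone node that nobody serves. $\square$

**Proof of Theorem 3.** There are fewer than $T$ blocks of positive level. Hence

$$T\le n\le(N'+1)T=s^kP,\qquad\text{where }P=2^k(N+1)^{k^2}(N'+1).$$

Choose $s=P^{\lceil1/\varepsilon\rceil}$. The instance then has polynomial size. Since $n\ge s$, we have $P\le n^\varepsilon$, and so $s\ge n^{1/k-\varepsilon}$. The theorem follows from Lemmas 11 and 13 and the tour described above. $\square$

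## 7 Concluding remarks

For a fixed fleet and a polynomially bounded horizon, the inequalities of Section 3 achieve the best exponent of speed that any polynomial algorithm can achieve, unless P = NP. Theorem 3 also shows that, under the same hypothesis, the number of men needed in an asymmetric instance has no constant-factor approximation, even when one man suffices and the algorithm may use polylogarithmic speed.

Our guarantees compare fast routes with a tour of unit speed. They do not bound the ordinary integrality gap, and we have not tested the inequalities computationally. Two questions remain open. One is whether the dependence on $T$ in Theorem 1 can be removed. The other is whether the logarithmic fleet that gives constant speed in Theorem 2 is necessary.
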